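# Effective Depth: The Optimal Cost of Training Residual Networks with Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic gradient of a $b$-layer network normally costs order $b$ layer evaluations. Freezing layers does not change this order, because each fresh sample still crosses the whole network. We show that for smooth, stable residual networks the right price is an *effective depth* $b_\star$, defined from the branch scales $a_i$ by $b_\star=\sum_i\min\{1,a_i\sqrt{b_\star}\}$. For branches of scale $1/b$ it equals one. We construct exactly unbiased, bounded-variance gradients for any set $S$ of layers from $O(b_\star\log d+|S|)$ expected layer evaluations, where $d$ is the dimension of the hidden state. With shared weights, an $\varepsilon$-stationary point then costs $O(b_\star\varepsilon^{-3}\log d)$ evaluations, and every randomized algorithm needs $\Omega(b_\star\varepsilon^{-3})$. With separate weights, our method attains the cost of importance-sampled coordinate descent plus an effective-depth term, and we prove lower bounds for both terms. Finally, we show that depth-free training at the rate $\varepsilon^{-3}$ is impossible in one pass over the data if gradients are only Lipschitz.

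## 1 Introduction

Gruntkowska, Maziane, Qu and Richtárik (2025) asked whether an optimizer should update every layer at every step. Their method, Drop-Muon, freezes a random prefix of the network. For exact gradients, they show that this lowers their cost bound unless the first layer has the largest smoothness constant.

Their cost analysis compares upper bounds and does not cover stochastic gradients. The stochastic case has an obstacle of its own. A fresh sample has no cached activations, so its forward pass costs $b$ evaluations however many layers are frozen. We therefore ask:

> *How many layers must be evaluated per sample to train the full network?*

For residual networks, the answer can be independent of the depth.

### 1.1 Background

For weights $X=[X_1,\dots,X_b]$ and a sample $\xi$, define hidden states in $\mathbb R^d$ and an objective by
$$h_i=h_{i-1}+\phi_i(X_i,h_{i-1};\xi),\qquad f(X)=\mathbb E_\xi\,\psi(h_b;\xi)+\sum_{i=1}^b\frac{\lambda_i}{2}\|X_i\|^2 .$$
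The weight decays $\lambda_i\ge0$ are known. The input is absorbed into the dependence on $\xi$, so $h_0=0$ unless stated otherwise. We assume $f(0)-\inf f\le\Delta$ and seek $X$ with $\mathbb E\|\nabla f(X)\|\le\varepsilon$.

States and weights carry Euclidean norms, and derivatives carry operator norms. We write $\partial$ for differentiation in the hidden state and $\partial_X$ for differentiation in the weights. The map $\Phi_{j,i}$ takes $h_i$ to $h_j$. The following bounds hold for all weights, states and samples.

**Assumption 1.1 (Branch scales).** There are $a_i\in(0,1]$ with $\sum_ia_i\ge1$ such that $\|\partial^k\phi_i\|\le a_i$ for $0\le k\le4$.

**Assumption 1.2 (Stability).** There is $\kappa\ge2$ such that $\|\partial^k\Phi_{j,i}\|\le\kappa$ and $\|\partial^k\psi\|\le\kappa$ for $1\le k\le4$ and all $i\le j$.

If $\sum_ia_i=O(1)$, the bound on $\Phi_{j,i}$ follows from Assumption 1.1 by the chain rule and Grönwall's inequality. For larger branches it is a separate condition, which may hold through cancellation between layers. Throughout, $c,C>0$ and implied constants depend only on $\kappa$, and $\Lambda:=1+\ln d$.

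**Definition 1.3.** The *effective depth* $b_\star$ is the unique positive solution of
$$b_\star=\sum_{i=1}^b\min\{1,a_i\sqrt{b_\star}\}.$$

The solution is unique because the right side divided by $b_\star$ is strictly decreasing. We have $1\le b_\star\le\min\{b,(\sum_ia_i)^2\}$, with equality on the right when all scales are equal. The truncated scales $\bar a_i:=\min\{a_i,b_\star^{-1/2}\}$ satisfy
$$\sum_i\bar a_i=\sqrt{b_\star},\qquad \sum_i\bar a_i^2\le1. \tag{1}$$

For $a_i=b^{-\alpha}$ with $\frac12\le\alpha\le1$, the effective depth is $b^{2-2\alpha}$. The two endpoints are the branch scalings of Depth-$\mu$P (Yang et al., 2024) and CompleteP (Dey et al., 2025).

## 2 The Algorithm

Fix $X$ and $\xi$. A *mask* $\omega\in\mathbb R^b$ defines a forward and a backward pass, starting from $\hat h_0=h_0$:
$$\hat h_i=\hat h_{i-1}+\omega_i\phi_i(\hat h_{i-1}),\qquad \hat p_b=\nabla\psi(\hat h_b),\qquad \hat p_{i-1}=\hat p_i+\omega_i\,\partial\phi_i(\hat h_{i-1})^\top\hat p_i .$$
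Layers with $\omega_i=0$ are skipped in both directions. Put
$$g_i(\omega):=\partial_X\phi_i(X_i,\hat h_{i-1})^\top\hat p_i,\qquad g_0(\omega):=\hat p_0 .$$
The vector $g_i(\omega)$ is defined even when layer $i$ is skipped. For the all-ones mask $\mathbf 1$, these are the exact gradients of the sample loss in $X_i$ and in $h_0$.

Let $v_0=c_0/\Lambda$, where $c_0\le1$ is the constant fixed in Lemma A.2. Obtain $q_i^0$ by rounding $\min\{1,a_i\sqrt{b_\star}/v_0\}$ up to an integer power of two, and set $q_i^n=\min\{1,2^nq_i^0\}$. A *level-$n$ mask* has independent entries, with $\omega_i=1/q_i^n$ with probability $q_i^n$ and $\omega_i=0$ otherwise.

> **Algorithm 1 (Gradient estimator for a set $S$).**
> 1. Draw a level-$0$ mask $\omega^0$.
> 2. Draw $n\ge1$ with probability $2\cdot3^{-n}$, then a level-$n$ mask $\omega$.
> 3. Split $\omega$ into masks $\omega'$ and $\omega''$. If $q_i^{n-1}=1$, set $\omega_i'=\omega_i''=1$. Otherwise set $(\omega_i',\omega_i'')$ to $(2\omega_i,0)$ or $(0,2\omega_i)$ by an independent fair coin.
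> 4. For $i\in S$, return
> $$\tilde g_i=g_i(\omega^0)+\frac{3^n}{2}\Big(g_i(\omega)-\frac{g_i(\omega')+g_i(\omega'')}{2}\Big).$$

The first term comes from a shallow random subnetwork and is biased. The second term removes the bias. Its variance is small because $\omega=(\omega'+\omega'')/2$, so the first-order effects of the masks cancel.

> **Algorithm 2 (Layer-wise training).** Start at $X=0$. At each step, draw a fresh sample and an independent random set $S$ with $\mathbb P(i\in S)=\pi_i$. Run Algorithm 1 and, for $i\in S$, set
> $$X_i\leftarrow X_i-\frac{\gamma}{\pi_i}(\tilde g_i+\lambda_iX_i).$$
> Return a uniformly random iterate.

## 3 Cost Model

An algorithm accesses i.i.d. samples $\xi_1,\xi_2,\dots$ only through *evaluations*, each of unit cost. In an evaluation it chooses a sample and does one of the following.

(i) It chooses a layer $i$ and any $(X_i,h,p)$, and receives $\phi_i$, $(\partial\phi_i)^\top p$ and $(\partial_X\phi_i)^\top p$ at $(X_i,h)$.

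(ii) It chooses any $h$, and receives $\psi(h)$ and $\nabla\psi(h)$.

Algorithms may be randomized and adaptive, with unlimited memory and computation. An algorithm is *single-pass* if it never returns to a sample after leaving it. It is *full-depth* if it is single-pass and evaluates all $b$ layers on every sample it uses. With fresh samples, SGD, Muon and Drop-Muon are full-depth. Our methods are single-pass.

We say that an algorithm *needs* $N$ evaluations if, whenever it solves every instance of the class in every dimension, its expected cost on some instance is at least $N$. All our hard instances have dimension polynomial in $b$ and $N$.

Our **contributions** are as follows.

1. **A new price for a gradient.** Truncated backpropagation costs order $b-\min S+1$ even with cached activations. Algorithm 1 costs $O(b_\star\Lambda+|S|)$ with no cache (Theorem 4.1).
2. **Layer-wise training.** We bound the total cost for arbitrary layer constants, and prove lower bounds for both terms of the result (Theorems 4.4 and 4.5).
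3. **The minimax cost with shared weights.** It is $b_\star\Delta\varepsilon^{-3}$ up to the factor $\Lambda$, for every profile of branch scales (Theorem 4.6).
4. **The role of smoothness.** With only two bounded derivatives, single-pass algorithms pay a factor $\sqrt b$ even when $b_\star=1$ (Theorem 4.7).

## 4 Training at the Effective Depth

All proofs are in the Appendix.

### 4.1 The Cost of One Gradient

**Theorem 4.1.** Let Assumptions 1.1 and 1.2 hold, and fix $X$ and $\xi$. Algorithm 1 uses $O(b_\star\Lambda+|S|)$ evaluations in expectation, and $\mathbb E\tilde g_i=g_i(\mathbf 1)$. Moreover:

(a) If $\|\partial^k\partial_X\phi_i\|\le\sigma_i$ for $k=0,1,2$, then $\mathbb E\|\tilde g_i\|^2\le C\sigma_i^2$.

(b) We have $\mathbb E\|\tilde g_0\|^2\le C$. If the same random choices are used at two initial states, then
$$\mathbb E\|\tilde g_0(h_0)-\tilde g_0(h_0')\|^2\le C\|h_0-h_0'\|^2 .$$

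The theorem uses the assumptions only at the current weights. Neighbouring layers may be unrelated functions, so the network need not discretize a differential equation. By (a), the estimator meets the usual bounded-variance assumption and can also be supplied to Muon-type updates.

### 4.2 Complexity: Separate Weights

**Assumption 4.2 (Weight sensitivity).** There are $\sigma_i>0$ with $\|\partial^k\partial_X\phi_i\|\le\sigma_i$ for $k=0,1,2$.

**Assumption 4.3 (Layer-wise smoothness).** There are $L_i>0$ such that, for all $X$ and $\Gamma$,
$$f(X+\Gamma)\le f(X)+\langle\nabla f(X),\Gamma\rangle+\sum_i\frac{L_i}{2}\|\Gamma_i\|^2 .$$

Define $u\in\mathbb R^b$ by $u_i:=\sigma_i\sqrt{L_i}$.

**Theorem 4.4.** Let Assumptions 1.1, 1.2, 4.2 and 4.3 hold, and let $\varepsilon$ be sufficiently small. With $\pi_i=\min\{1,b_\star\Lambda u_i/\|u\|_1\}$ and a suitable $\gamma$, Algorithm 2 reaches $\mathbb E\|\nabla f(X)\|^2\le\varepsilon^2$ at expected cost
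$$O\Big(\big(\|u\|_1^2+b_\star\Lambda\|u\|_2^2\big)\frac{\Delta}{\varepsilon^4}\Big).$$
If Assumption 4.3 holds only for $\Gamma$ supported on one layer, then updating one layer per step, with $\pi_i\propto u_i$, costs $O(b_\star\Lambda\|u\|_1^2\Delta\varepsilon^{-4})$.

#### 4.2.1 Cost Optimality

Call a probability vector $w$ *admissible* if $w_i\Delta\le\min\{a_i,\sigma_i^2/L_i\}$ for all $i$. This says that layer $i$ is strong enough to account for a share $w_i$ of the initial gap. Every $w$ is admissible for small enough $\Delta$. Let $b_\star^{(k)}$ be the effective depth of the first $k$ layers.

**Theorem 4.5.** Consider the class defined by Assumptions 1.1, 1.2, 4.2 and 4.3, with $\Delta\le1$ and $\varepsilon$ sufficiently small.

(a) If $w_i\propto u_i$ is admissible, every algorithm needs $c\|u\|_1^2\Delta\varepsilon^{-4}$ evaluations.

(b) Let $k<b$ and $b_\star^{(k)}\ge1$. If $w_i\propto u_i^2\mathbb 1[i>k]$ is admissible, every single-pass algorithm needs $c\,b_\star^{(k)}\big(\sum_{i>k}u_i^2\big)\Delta\varepsilon^{-4}$ evaluations.

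(c) If $w_i\propto u_i^2$ is admissible, every full-depth algorithm needs $c\,b\|u\|_2^2\Delta\varepsilon^{-4}$ evaluations.

Assume these vectors are admissible. If $b_\star=O(1)$, part (a) shows that Algorithm 2 is optimal among all algorithms, up to $\Lambda$. For general $b_\star$, it is optimal up to $\Lambda$ among single-pass algorithms whenever some cut leaves a constant share of $b_\star$ before it and a constant share of $\|u\|_2^2$ after it. In both cases the factor $b$ paid by full-depth methods is replaced by
$$b_\star+\frac{\|u\|_1^2}{\|u\|_2^2}.$$
The second term counts the layers that contribute substantially to the noise. If all $u_i$ are equal, it is $b$, and full-network SGD is optimal up to a constant.

For an example with a large gain, give $r$ layers the constants $a_i=\sigma_i=L_i=1/r$, and give the others $a_i=\sigma_i=L_i=1/b$. Then $b_\star\le4$ and $\|u\|_1^2/\|u\|_2^2\le4r$. The vectors in (a) and (c) are admissible for every $\Delta\le1$. In the worst case, Algorithm 2 therefore beats every full-depth method by a factor $\Omega(b/(r\Lambda))$. This holds even when the $r$ layers come first, where the criterion of Gruntkowska et al. recommends updating the whole network.

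### 4.3 Complexity: Shared Weights

Now let all layers read one weight vector $X$, as in recurrent and looped networks. We model this by $h_0=(X,0)$, with layers that leave the first block unchanged and have no weights of their own. Assumptions 1.1 and 1.2 then also control derivatives in $X$. The weight decay is $\frac\lambda2\|X\|^2$ with $\lambda\in[0,1]$.

**Theorem 4.6.** Let Assumptions 1.1 and 1.2 hold with shared weights, and let $\Delta\le1$ and $\varepsilon\le c\Delta$.

(a) A single-pass algorithm reaches $\mathbb E\|\nabla f(X)\|\le\varepsilon$ at expected cost $O(b_\star\Lambda\Delta\varepsilon^{-3})$.

(b) Every algorithm needs $c\,b_\star\Delta\varepsilon^{-3}$ evaluations, even if it revisits samples and caches activations.

(c) Every full-depth algorithm needs $c\,b\,\Delta\varepsilon^{-3}$ evaluations.

For equal scales, the theorem gives the following costs, up to logarithms.

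| Branch scale | Minimax cost | Gain over full-depth methods |
|---|---|---|
| $1/b$ | $\Delta\varepsilon^{-3}$ | $b$ |
| $b^{-\alpha}$, $\frac12<\alpha<1$ | $b^{2-2\alpha}\Delta\varepsilon^{-3}$ | $b^{2\alpha-1}$ |
| at least $b^{-1/2}$ | $b\,\Delta\varepsilon^{-3}$ | none |

The first row requires more than Lipschitz gradients.

**Theorem 4.7.** Take shared weights and $a_i=1/b$, and impose Assumptions 1.1 and 1.2 only for $k\le2$. If $\Delta\le1$ and $\varepsilon\le c\Delta/\sqrt b$, every single-pass algorithm needs $c\sqrt b\,\Delta\varepsilon^{-3}$ evaluations.

**Scope.** These are worst-case results in Euclidean norms for smooth branches, so they do not cover ReLU networks. We do not know whether the factor $\Lambda$ is necessary, or whether Theorem 4.5(b) holds without its restrictions on position and on passes. The constants are not optimized, and we make no claim about wall-clock time.

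## 5 Prior Work

**Partial training.** Randomized progressive training (Szlendak et al., 2024) and Drop-Muon update subsets of the parameters. Stochastic depth (Huang et al., 2016) and progressive subnetworks (Panigrahi et al., 2024) skip residual layers, but their gradients are those of the subsampled network. Unbiased truncation (Tallec and Ollivier, 2017) and randomized automatic differentiation (Oktay et al., 2021) keep the exact forward computation. Zhang and Xiao (2021) obtain the rate $\varepsilon^{-3}$ for a different model of nested expectations, with polynomial dependence on the number of levels.

**Multilevel estimation.** The debiasing in Algorithm 1 is randomized multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015), with an antithetic split as in Giles and Szpruch (2014) and Blanchet and Glynn (2015). Multilevel estimators appear in optimization in Beatson and Adams (2019), Hu et al. (2021), and Paing and Jacot (2026). Beatson and Adams obtain horizon-independent cost when a rapidly converging sequence of approximations is given. We construct such a sequence for every network satisfying Assumptions 1.1 and 1.2, and determine its price.

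**Random products.** For products of unitary matrices, costs governed by $(\sum_ia_i)^2$ are known from randomized Hamiltonian simulation (Campbell, 2019; Ouyang et al., 2020). Our use of uniform smoothness to control random Jacobian products follows Huang et al. (2022).

**Lower bounds.** Appendix C adapts the weakly biased sign chain of Peng, Tang and Jia (2026), which builds on Carmon et al. (2020). We confine its noise to the current stage by a device of Arjevani et al. (2023). The embeddings into residual networks supply the dependence on depth.

## Appendix A: Proof of Theorem 4.1

For a level-$n$ mask, put $v=2^{-n}v_0$ and $\eta_l=a_l(\omega_l-1)$. If $q_l^n=1$, then $\eta_l=0$. Otherwise $a_l/q_l^n\le v/\sqrt{b_\star}$, and hence $a_l=\bar a_l$. By (1), the independent variables $\eta_l$ satisfy
$$\mathbb E\eta_l=0,\qquad|\eta_l|\le v,\qquad\sum_l\mathbb E\eta_l^2\le\frac{v}{\sqrt{b_\star}}\sum_l\bar a_l=v. \tag{2}$$
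The expected number of nonzero entries of the mask is at most
$$2\sum_l\min\{1,a_l\sqrt{b_\star}/v\}\le 2b_\star/v. \tag{3}$$
Write $\|W\|_{L^r}=(\mathbb E\|W\|^r)^{1/r}$.

**Lemma A.1.** Let $W_l$ be vectors in $\mathbb R^d$, or $d\times d$ matrices, with $W_l$ determined by $\eta_1,\dots,\eta_{l-1}$. For $2\le r\le16$,
$$\Big\|\sum_l\eta_lW_l\Big\|_{L^r}\le C\sqrt{\Lambda v}\,\max_l\|W_l\|_{L^r},\qquad\Big\|\sum_l\eta_l^2\|W_l\|\Big\|_{L^r}\le Cv\max_l\|W_l\|_{L^r}.$$

*Proof.* We use Theorem 4.1 of Pinelis (1994). Suppose a norm satisfies $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2\beta\|y\|^2$. Then martingale differences $Z_l$ satisfy
$$\Big\|\sum_l Z_l\Big\|_{L^r}\le C_r\Big(\sum_l\mathbb E\|Z_l\|^r\Big)^{1/r}+C_r\sqrt\beta\,\Big\|\sum_l\mathbb E_{l-1}\|Z_l\|^2\Big\|_{L^{r/2}}^{1/2}.$$
The Euclidean norm has $\beta=1$. The Schatten $p$-norm with $p\ge2$ has $\beta=p-1$ (Ball et al., 1994), and for $p=\max\{2,\ln d\}$ it is within an absolute constant of the operator norm.

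Take $Z_l=\eta_lW_l$. By (2), $\sum_l\mathbb E|\eta_l|^r\le v^{r-1}\le v^{r/2}$. Independence of $\eta_l$ and $W_l$ bounds the first term, and Minkowski's inequality bounds the second. This proves the first claim.

For the second, write $\eta_l^2=\mathbb E\eta_l^2+v\eta_l'$. The $\eta_l'$ also satisfy (2). Apply Minkowski's inequality to $\sum_l(\mathbb E\eta_l^2)\|W_l\|$, and the scalar case of the argument above to $\sum_l\eta_l'\|W_l\|$. ∎

**Lemma A.2.** Let $c_0$ be sufficiently small, and fix a unit vector $e\in\mathbb R^d$. Let $Y(\omega)$ be one of the following:

- $g_i(\omega)/\sigma_i$, under the hypothesis of Theorem 4.1(a);
- $g_0(\omega)$;
- the derivative of $g_0(\omega)$ with respect to $h_0$ in direction $e$.

There is a linear map $\mathcal L$, independent of $n$, such that a level-$n$ mask satisfies
$$\|Y(\omega)\|_{L^2}\le C,\qquad\|Y(\omega)-Y(\mathbf 1)-\mathcal L(\omega-\mathbf 1)\|_{L^2}\le C2^{-n}.$$

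*Proof.* Set $i=0$ in the last two cases, and let $\delta=\sqrt{\Lambda v}=\sqrt{c_02^{-n}}$.

*Step 1: an extended state.* Let $\hat\Phi_{j,i}$ be the masked network from depth $i$ to depth $j$. Define $\hat z_j=(\hat h_j,\hat P_j,\hat Q_j)$, where $(\hat P_j,\hat Q_j)=(I,0)$ for $j\le i$, and for $j>i$
$$\hat P_j=\partial\hat\Phi_{j,i}(\hat h_i),\qquad\hat Q_j=\partial^2\hat\Phi_{j,i}(\hat h_i)[e,\cdot].$$
Let $z_j$ be the same triple for the mask $\mathbf 1$. Its matrix components have norm at most $\kappa$. We measure a triple by the sum of the norms of its components.

For $l\le j$ and $|t|\le1$, define
$$k_{j,l}(h,t)=\Phi_{j,l}\big(h+(a_l+t)\,\phi_l(h)/a_l\big).$$
By Assumptions 1.1 and 1.2, its derivatives in $(h,t)$ of orders one to four are bounded by $C$.

Start from $z=(h,P,Q)$ at depth $l-1$, give layer $l$ the multiplier $1+t/a_l$, and give later layers the multiplier one. By the chain rule, the extended state at depth $j$ is
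$$K_{j,l}(z,t)=\big(k_{j,l},\;K^1P,\;K^1Q+K^2[Pe,P\,\cdot]\big),$$
where the coefficients are functions of $(h,t)$:
$$(K^1,K^2)=\begin{cases}(I,0),&j\le i,\\ \big(\partial\Phi_{j,i}(k_{i,l}),\ \partial^2\Phi_{j,i}(k_{i,l})\big),&l\le i<j,\\ \big(\partial k_{j,l},\ \partial^2k_{j,l}\big),&i<l.\end{cases}$$
In each case, the first and second derivatives of $k_{j,l}$, $K^1$ and $K^2$ in $(h,t)$ are bounded by $C$.

*Step 2: telescoping.* Switch on the entries of the mask one at a time, and expand to second order in $t$. With $W_{j,l}(z)=\partial_tK_{j,l}(z,0)$, this gives
$$\hat z_j-z_j=\sum_{l\le j}\big[K_{j,l}(\hat z_{l-1},\eta_l)-K_{j,l}(\hat z_{l-1},0)\big]=\sum_{l\le j}\eta_lW_{j,l}(\hat z_{l-1})+\sum_{l\le j}\eta_l^2R_{j,l}. \tag{4}$$
The three components of $W_{j,l}(\hat z_{l-1})$, and those of the remainder $R_{j,l}$, have norms at most
$$C,\qquad C\|\hat P_{l-1}\|,\qquad C\big(\|\hat Q_{l-1}\|+\|\hat P_{l-1}\|^2\big).$$
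These bounds are determined by $\eta_1,\dots,\eta_{l-1}$.

*Step 3: moments.* Let $m_P=\max_j\|\hat P_j\|_{L^{16}}$ and $m_Q=\max_j\|\hat Q_j\|_{L^8}$. Both are finite, since the mask takes finitely many values. Lemma A.1 applied to (4) gives
$$m_P\le\kappa+C\delta m_P,\qquad m_Q\le\kappa+C\delta(m_Q+m_P^2).$$
Fix $c_0$ so that $C\delta\le\frac12$ in both inequalities. Then $m_P,m_Q\le C$, and Lemma A.1 applied to (4) once more gives
$$\|\hat z_j-z_j\|_{L^8}\le C\delta\quad\text{for all }j. \tag{5}$$

*Step 4: linearization.* The matrix components of $z_{l-1}$ are bounded, so the formula for $K_{j,l}$ gives
$$\|W_{j,l}(\hat z_{l-1})-W_{j,l}(z_{l-1})\|\le C\big(\|\hat z_{l-1}-z_{l-1}\|+\|\hat z_{l-1}-z_{l-1}\|^2\big).$$
By (5), the left side has $L^2$ norm at most $C\delta$. Apply Lemma A.1 to these differences and to the remainder in (4). Since $v\le\delta^2$,
$$\Big\|\hat z_j-z_j-\sum_{l\le j}\eta_lW_{j,l}(z_{l-1})\Big\|_{L^2}\le C\delta^2. \tag{6}$$
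The sum in (6) is a linear function of $\omega-\mathbf 1$ whose coefficients do not depend on $n$.

*Step 5: the output.* In the three cases, $Y$ equals
$$\sigma_i^{-1}\partial_X\phi_i(X_i,\hat h_{i-1})^\top\hat P_b^\top\nabla\psi(\hat h_b),\qquad\hat P_b^\top\nabla\psi(\hat h_b),\qquad\hat Q_b^\top\nabla\psi(\hat h_b)+\hat P_b^\top\nabla^2\psi(\hat h_b)\hat P_be .$$
Each is a function of at most two extended states, with derivatives of orders zero to two bounded by $C(1+\|P\|+\|Q\|)^2$. Expand it around the unmasked states. If $E$ is the distance to those states, the first-order Taylor remainder is at most $C(E^2+E^4)$. By (5), this has $L^2$ norm at most $C\delta^2$. Both claims now follow from (5) and (6). ∎

*Proof of Theorem 4.1.* The masks $\omega'$ and $\omega''$ each have the level-$(n-1)$ distribution. Writing $\mathbb E_n$ for expectation at level $n$,
$$\mathbb E\tilde g_i=\mathbb E_0g_i+\sum_{n\ge1}(\mathbb E_ng_i-\mathbb E_{n-1}g_i)=g_i(\mathbf 1),$$
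because the level-$n$ mask equals $\mathbf 1$ for all large $n$.

Each of the four masks requires two evaluations per nonzero entry, one for the loss, and one per element of $S$. By (3), the expected total is
$$O\Big(|S|+\frac{b_\star}{v_0}\sum_{n\ge0}(2/3)^n\Big)=O(|S|+b_\star\Lambda).$$

Since $\omega=(\omega'+\omega'')/2$, the constant and linear terms of Lemma A.2 cancel in the correction. Thus, given $n$,
$$\big\|Y(\omega)-\tfrac12Y(\omega')-\tfrac12Y(\omega'')\big\|_{L^2}\le C2^{-n}.$$
The estimator built from $Y$ therefore has second moment at most $C+C\sum_n(3/4)^n\le C$. The first two choices of $Y$ give (a) and the first bound in (b). The third bounds each directional derivative of $\tilde g_0$ in $L^2$. Integrating along the segment from $h_0$ to $h_0'$ completes (b). ∎

## Appendix B: Upper Bounds for Training

*Proof of Theorem 4.4.* The law of $\tilde g_i$ does not depend on $S$. By Theorem 4.1, $\tilde g_i+\lambda_iX_i$ has mean $\nabla_if(X)$ and variance at most $C\sigma_i^2$. By Assumption 4.3, the next iterate $X^+$ satisfies
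$$\mathbb E[f(X^+)\mid X]\le f(X)-\gamma\|\nabla f(X)\|^2+\frac{\gamma^2}{2}\sum_i\frac{L_i}{\pi_i}\big(\|\nabla_if(X)\|^2+C\sigma_i^2\big).$$
Let $V=\sum_iu_i^2/\pi_i$ and $\gamma=\varepsilon^2/(2CV)$. For small $\varepsilon$ we have $\gamma\le\min_i\pi_i/L_i$. Summing over $K$ steps gives
$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(X^k)\|^2\le\frac{2\Delta}{\gamma K}+C\gamma V.$$
This is at most $\varepsilon^2$ for some $K=O(V\Delta\varepsilon^{-4})$.

For the stated probabilities, $\mathbb E|S|\le b_\star\Lambda$ and $V\le\|u\|_2^2+\|u\|_1^2/(b_\star\Lambda)$. For one layer per step, $V=\|u\|_1^2$, and only single-layer smoothness is used. In both cases a step costs $O(b_\star\Lambda)$ in expectation. ∎

*Proof of Theorem 4.6(a).* We use the guarantee of PAGE (Li et al., 2021; see also Fang et al., 2018). Suppose unbiased stochastic gradients have variance at most $\sigma^2$ and are $\bar L$-Lipschitz in mean square. For $\varepsilon\le\sigma$, PAGE reaches $\mathbb E\|\nabla f\|\le\varepsilon$ with $O(\sigma^2\varepsilon^{-2}+\bar L\sigma\Delta\varepsilon^{-3})$ independent samples, each used at no more than two points.

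Treat $\xi$ and the random choices of Algorithm 1 together as one sample. As the stochastic gradient, take the $X$-block of $\tilde g_0$ plus $\lambda X$. By Theorem 4.1(b), we may take $\sigma=\bar L=C$. Each sample costs $O(b_\star\Lambda)$ in expectation, and $\varepsilon^{-2}\le\Delta\varepsilon^{-3}$. ∎

## Appendix C: Two Constructions

Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,\frac14]$ and $\chi=1$ on $[\frac12,\infty)$. Since $\chi\ge0$ and $\chi''$ is bounded, $(\chi')^2\le C\chi$. Let $\mathcal C_m=\{\pm m^{-1/2}\}^m$.

### C.1 A Chain

Fix $T\ge1$ and $0<\rho\le1/20$. Draw $\theta_1,\dots,\theta_T$ independently and uniformly from $\mathcal C_m$. Given $\theta$, a *chain sample* $s=(s_1,\dots,s_T)\in\mathcal C_m^T$ has independent coordinates and mean $\rho\theta$.

For $x=(x_1,\dots,x_T)\in(\mathbb R^m)^T$, set
$$\nu_t=\frac{x_t}{\sqrt{1+\|x_t\|^2}},\qquad\alpha_t=\langle\theta_t,\nu_t\rangle,\qquad\chi_t=\chi(\alpha_t),\qquad\chi_0=1,\qquad\Sigma_t=\sum_{j=t}^T\chi_j .$$
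Define
$$A(x)=-\sum_{t=1}^T\chi_{t-1}(1+\alpha_t),\qquad B(x;y)=-\sum_{t=1}^T\big(1-\chi(\Sigma_t)\big)\chi_{t-1}\langle y_t,\nu_t\rangle,$$
$$U(x;s)=A(x)+B(x;s/\rho-\theta),\qquad F(x)=A(x)+\tfrac1{32}\|x\|^2 .$$
Since $B$ is linear in $y$, we have $\mathbb E_sU(x;s)=A(x)$.

**Lemma C.1.** The following hold with absolute constants.

(a) $-2T\le A\le0$, $\|\nabla A\|\le C\sqrt T$, and $\|\nabla^kA\|\le C$ for $2\le k\le4$.

(b) $\|\nabla_x^kB(x;y)\|\le C\max_t\|y_t\|$ for $0\le k\le4$.

(c) If $\alpha_T<\frac12$, then $\|\nabla F(x)\|\ge1/100$.

*Proof.* Fix a unit direction $e=(e_1,\dots,e_T)$, and put $n_t=\|e_{t-1}\|+\|e_t\|$ with $e_0=0$. Then $\sum_t n_t^2\le4$.

(a) The $t$-th term of $A$ lies in $[-2,0]$, and its $k$-th derivative along $e$ is at most $Cn_t^k$. Sum over $t$.

(b) Assume $\max_t\|y_t\|\le1$. Only indices with $\Sigma_t<\frac12$ contribute to $B$ or its derivatives. They form a final segment of $\{1,\dots,T\}$, on which $\sum\chi_{t-1}\le\frac32$. For these indices, $\|\nabla\Sigma_t\|^2\le C\Sigma_t\le C$, and the higher derivatives of $\Sigma_t$ are bounded as in (a). So $1-\chi(\Sigma_t)$ has bounded derivatives.

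The factor $\chi_{t-1}\langle y_t,\nu_t\rangle$ has absolute value at most $\chi_{t-1}$. Its first derivative along $e$ is at most $C\sqrt{\chi_{t-1}}\,n_t$, and its higher derivatives are at most $Cn_t^2$. Each bound sums to $O(1)$ over the segment. The Leibniz rule gives the claim.

(c) Let $t$ be the first index with $\alpha_t<\frac12$, so that $\chi_{t-1}=1$. With $r=\sqrt{1+\|x_t\|^2}$,
$$\nabla_{x_t}F=\frac{x_t}{16}-\beta(I-\nu_t\nu_t^\top)\theta_t\quad\text{for some }\beta\ge1/r .$$
Suppose this vector has norm below $0.01$. Then $r/16\le(1+\|x_t\|)/16\le\beta+0.0725$. Together with $\beta r\ge1$, this forces $\beta>0.2$. Now
$$-\langle\theta_t,\nabla_{x_t}F\rangle=\beta(1-\alpha_t^2)-\alpha_tr/16 .$$
If $|\alpha_t|\le\frac12$, this is at least $\beta/4-0.03625>0.01$. If $\alpha_t<-\frac12$, it is at least $1/32$. Both cases are contradictions. ∎

Consider an algorithm that queries values and gradients of $U(\cdot;s)$ on i.i.d. chain samples. A *visit* is a maximal run of consecutive queries to one sample, so returning to a sample starts a new visit. The algorithm may also query $U(\cdot;0)$. Such queries are ignored when counting visits.

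**Lemma C.2.** Let $M=\lfloor\rho^{-2}/400\rfloor$. For any algorithm making at most $N$ queries, the probability that it uses at most $MT$ visits and outputs $x$ with $\|\nabla F(x)\|<1/100$ is $O(NT^2/m)$.

*Proof.* Stop the algorithm if it tries to exceed $MT$ visits, and treat its output as a last query to $U(\cdot;0)$. Divide the run into phases $1,\dots,T$, starting a new phase at visits $M+1,2M+1,\dots$.

Let $U_t$ be $U$ with $\chi_j$ replaced by zero for all $j\ge t$. Its terms beyond the $t$-th vanish, and its $t$-th term is $-\chi_{t-1}(1+\langle s_t,\nu_t\rangle/\rho)$. Thus $U_t$ depends only on $\theta_1,\dots,\theta_{t-1}$ and $s_1,\dots,s_t$. It agrees with $U$ near any point where
$$\alpha_j<\tfrac14\quad\text{for all }j\ge t. \tag{7}$$

Consider the modified run in which phase $t$ is answered by $U_t$. If all its queries satisfy (7), it coincides with the real run, and Lemma C.1(c) applies to the output. It remains to bound the probability that (7) fails in the modified run.

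For $j>t$, the vector $\theta_j$ is independent of the run through phase $t$. By Chebyshev's inequality, a given query has $\alpha_j\ge\frac14$ with probability at most $16/m$.

For $j=t$, condition on the algorithm's seed and on all variables of the other stages. Through phase $t$, the run depends on $\theta_t$ only through at most $M$ vectors $s_t$. Pad these to exactly $M$. Given $\theta_t$ they are i.i.d., because each sample is chosen before its $s_t$ is read.

Conditionally on these $M$ vectors, the queries are fixed and the coordinates of $\theta_t$ are independent. Let $\bar\theta$ be the conditional mean of $\theta_t$. By Bayes' rule, $\sqrt m\,\bar\theta_l=\tanh(Z_l\operatorname{artanh}\rho)$, where $Z_l$ is the sum of the $M$ observed signs in coordinate $l$. Hence
$$\mathbb E\|\bar\theta\|^2\le2\rho^2(M+M^2\rho^2)\le1/100 .$$
Now $\|\bar\theta\|^2$ is an average of $m$ i.i.d. variables in $[0,1]$, so $\|\bar\theta\|\le\frac18$ except with probability $O(1/m)$. Also $\langle\theta_t-\bar\theta,\nu_t\rangle$ has conditional variance at most $1/m$. So $\alpha_t<\frac14$ except with probability $O(1/m)$. A union bound over queries, phases and $j$ finishes the proof. ∎

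### C.2 A Lock

Suppose we have $J$ disjoint groups of layers, each of total scale at least $\tau$. Add a block $\mathsf k\in(\mathbb R^m)^J$ to the hidden state. Give each sample independent uniform vectors $\zeta_1,\dots,\zeta_J\in\mathcal C_m$.

The layers of group $j$ add constant multiples of $\zeta_j$ to $\mathsf k_j$. The coefficient of layer $i$ lies in $[0,a_i]$, and the coefficients in each group sum to $\tau$. After all groups, the true forward pass has $\mathsf k=\tau\zeta$. With $R=\tau\sqrt J$, define
$$\operatorname{lock}(\mathsf k)=1-\chi\big(8\|\mathsf k-\tau\zeta\|^2/R^2\big).$$
The lock equals one at $\tau\zeta$, and its $k$-th derivative is at most $CR^{-k}$. In our instances, $\zeta$ enters only through these layers and the lock. Call a sample *open* once at least $J/2$ evaluations have been spent on it.

**Lemma C.3.** Consider an algorithm making at most $N$ evaluations. Except with probability $O(NJ/m)$, the lock vanishes near every query to a sample that is not yet open.

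*Proof.* Consider the modified run in which such queries are answered with the lock replaced by zero. At such a query, at least $J/2$ groups have not been evaluated on the sample. Their vectors $\zeta_j$ are independent of the query.

For such $j$, the event $\|\mathsf k_j-\tau\zeta_j\|<\tau/2$ implies $\langle\zeta_j,\mathsf k_j/\|\mathsf k_j\|\rangle^2>3/4$. This has probability at most $4/(3m)$. Outside all these events, $\|\mathsf k-\tau\zeta\|^2\ge R^2/8$. The lock then vanishes near the query, and the two runs coincide. ∎

## Appendix D: Lower Bounds for Training

In each proof we give a random instance and a budget $N$ such that any algorithm within the budget outputs a point with $\|\nabla f\|\ge2.5\varepsilon$, with probability at least $3/4$. This suffices. An algorithm of expected cost at most $N/4$ stays within the budget with probability at least $3/4$, so its expected gradient norm is at least $1.25\varepsilon$.

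We always take $m$ to be a sufficiently large polynomial in $b$ and $N$. When the hidden state has a scalar coordinate $o$, its unit vector is $e_o$.

### D.1 Proof of Theorem 4.5

Take the vector $w$ from the relevant part of the theorem. Give each layer with $w_i>0$ an independent chain $(U_i,F_i)$ with parameters
$$\varepsilon_i=400\sqrt{w_i}\,\varepsilon,\quad r_i=\frac{C_1\varepsilon_i}{L_i},\quad\mu_i=\varepsilon_ir_i,\quad T_i=\Big\lfloor\frac{c_1L_i\Delta}{\varepsilon^2}\Big\rfloor,\quad\rho_i=\frac{\varepsilon_i}{c_1\sigma_i}.$$
Here $C_1$ is an absolute bound on $\|\nabla^2F\|$, and $c_1$ is a small constant. For small $\varepsilon$, we have $T_i\ge1$ and $\rho_i\le1/20$. A sample $\xi$ contains one chain sample $s^{(i)}$ for each such layer. Set
$$\psi(h)=o,\qquad\phi_i=\operatorname{lock}(\mathsf k)\,\mu_iU_i(X_i/r_i;s^{(i)})\,e_o,\qquad\lambda_i=\frac{\mu_i}{16r_i^2}.$$

In (a) and (c), replace the lock by the constant one. In (b), the first $k$ layers have no weight decay and supply the lock, with $\tau=(b_\star^{(k)})^{-1/2}$. By (1), their truncated scales are at most $\tau$ and sum to $b_\star^{(k)}\tau$. Greedily form groups of truncated scale in $[\tau,2\tau)$. This gives
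$$J\ge\max\{1,(b_\star^{(k)}-1)/2\}\ge b_\star^{(k)}/3$$
groups. Hence $R^2\ge1/3$, and the lock has bounded derivatives.

*The instance is in the class.* We have $f(X)=\sum_i\mu_iF_i(X_i/r_i)$. Assumption 4.3 holds because $C_1\mu_i/r_i^2=L_i$. Since $\mu_iT_i\le Cc_1w_i\Delta$, the gap is at most $\Delta$ for small $c_1$. By Lemma C.1,
$$\|\partial^l\phi_i\|\le C\mu_i(T_i+\rho_i^{-1})\le Cc_1\big(w_i\Delta+\sigma_i\varepsilon_i/L_i\big)\qquad(0\le l\le4),$$
$$\|\partial^l\partial_X\phi_i\|\le C\varepsilon_i(\sqrt{T_i}+\rho_i^{-1})\le C\big(\sqrt{c_1w_iL_i\Delta}+c_1\sigma_i\big)\qquad(0\le l\le2).$$
By admissibility, these are at most $a_i$ and $\sigma_i$ once $c_1$ and $\varepsilon$ are small. The first bounds also sum to at most one over $i$, since $\Delta\le1$. A subnetwork translates $\mathsf k$ and adds a sum of these branches to $o$, which no branch reads. So Assumption 1.2 holds with $\kappa=2$.

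*Counting.* Apply Lemma C.2 to each chain, simulating the rest of the instance. With probability at least $7/8$, every chain that receives at most
$$n_i:=\frac{c\,u_i^2\Delta}{w_i\varepsilon^4}\le T_i\lfloor\rho_i^{-2}/400\rfloor$$
visits has $\|\nabla_if\|\ge\varepsilon_i/100=4\sqrt{w_i}\,\varepsilon$ at the output.

(a) Here $n_i=w_in$, where $n=c\|u\|_1^2\Delta\varepsilon^{-4}$. With budget $n/2$, the layers receiving more than $n_i$ evaluations have total weight at most $\frac12$. The others give $\|\nabla f\|^2\ge8\varepsilon^2$.

(b) All $n_i$ equal $n=c(\sum_{j>k}u_j^2)\Delta\varepsilon^{-4}$. With budget $nJ/2$, at most $n$ samples become open. In the modified run of Lemma C.3, a single-pass algorithm therefore makes at most $n$ visits to each chain. Apply the counting statement to that run, which equals the real run with probability at least $7/8$. We get $\|\nabla f\|\ge4\varepsilon$.

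(c) All $n_i$ equal $n=c\|u\|_2^2\Delta\varepsilon^{-4}$, and $n\ge2$ for small $\varepsilon$. A full-depth algorithm with budget $bn/2$ uses at most $n$ samples, so again $\|\nabla f\|\ge4\varepsilon$. ∎

### D.2 Proof of Theorem 4.6(b) and (c)

(b) Use one chain, with
$$\mu=400\varepsilon,\qquad\rho=\frac{\mu}{c_1\sqrt{b_\star}},\qquad T=\Big\lfloor\frac{\Delta}{3\mu}\Big\rfloor,$$
where $c_1$ is a small constant. A sample $\xi$ consists of $b$ independent chain samples $s^{(1)},\dots,s^{(b)}$. The state is $h=(x,o)$, and
$$\psi(h)=o,\qquad\phi_i(h;\xi)=c_1\bar a_i\,\rho\,U(x;s^{(i)})\,e_o,\qquad\lambda=\mu/16 .$$
By (1), the objective is $\mu F$. By Lemma C.1, $\|\phi_i\|\le\bar a_i(2\Delta/3+Cc_1)$, and the derivatives of $\phi_i$ are at most $C\bar a_i(\mu\sqrt T+c_1)$. Since $\mu\sqrt T\le\sqrt\mu$, Assumption 1.1 holds for small $c_1$ and $\varepsilon$.

For stability, call $\xi$ *good* if
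$$\Big\|\sum_{i\le j}\bar a_i\big(s_t^{(i)}-\rho\theta_t\big)\Big\|\le2\quad\text{for all }j\text{ and }t.$$
Given $\theta$, each squared norm is an average of $m$ independent variables. Since $\sum_i\bar a_i^2\le1$, these have mean at most one and bounded variance. So a sample is bad with probability $O(bT/m)$.

The subnetwork on an interval $I$ of layers adds to $o$ the function
$$c_1\rho\Big(\sum_{i\in I}\bar a_i\Big)A(x)+c_1B\Big(x;\sum_{i\in I}\bar a_i(s^{(i)}-\rho\theta)\Big).$$
On a good sample, its derivatives are at most $C(\sqrt\mu+c_1)\le1$. On bad samples, redefine every layer with $A$ in place of $U$. Assumption 1.1 is preserved, and Assumption 1.2 now holds on all samples with $\kappa=2$.

The redefinition changes the objective to $\mu F+c_1B(\cdot;\bar y)$, where $\max_t\|\bar y_t\|\le2\sqrt{b_\star}\,\mathbb P(\text{bad})$. For large $m$, the extra term changes values and gradients by at most $\varepsilon$. The gap is then at most $2\mu T+2\varepsilon\le\Delta$.

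Take the budget
$$N=T\lfloor\rho^{-2}/400\rfloor\ge c\,b_\star\Delta\varepsilon^{-3}.$$
Except with probability $O(NbT/m)$, the algorithm touches no bad sample, so its run is the same as before the redefinition. In that run, each evaluation is at most one visit to a chain sample. By Lemma C.2, the output has $\|\nabla f\|\ge\mu/100-\varepsilon=3\varepsilon$ with probability at least $3/4$.

(c) Keep $\mu$, $T$ and $\lambda$. Take $\rho=\mu/c_1$, $\phi_i=0$ and $\psi=\mu U(x;s)$. The derivatives of $\psi$ are at most $C(\sqrt\mu+c_1)\le1$, and $f=\mu F$. By Lemma C.2, $c\Delta\varepsilon^{-3}$ visits are needed. A full-depth algorithm pays at least $b$ for each. ∎

### D.3 Proof of Theorem 4.7

Let every layer be its own group, so that $J=b$, $\tau=1/b$ and $R=b^{-1/2}$. The layers are translations and satisfy their assumptions. Take
$$\mu=400\varepsilon R,\qquad\rho=\frac{\mu}{c_1R^2},\qquad T=\Big\lfloor\frac{\Delta}{2\mu}\Big\rfloor,\qquad\lambda=\frac{\mu}{16R^2},$$
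$$\psi(x,\mathsf k;\xi)=\mu\big[U(x/R;0)+\operatorname{lock}(\mathsf k)\,B(x/R;s/\rho)\big].$$
Since $\varepsilon\le c\Delta R$, we have $\rho\le1/20$, $T\ge1$ and $\lambda\le1$.

The first term of $\psi$ has gradient at most $C\sqrt{\varepsilon\Delta/R}$ and Hessian at most $C\varepsilon/R$. The second has $k$-th derivative at most $C(\mu/\rho)R^{-k}=Cc_1R^{2-k}$. Thus Assumption 1.2 holds for $k\le2$.

On the true forward pass the lock equals one, so $f(X)=\mu F(X/R)$ and the gap is at most $\Delta$. By Lemma C.3, queries to samples that are not open can be answered from $U(\cdot;0)$. Queries to an open sample can be answered from $U(\cdot;0)$ and $U(\cdot;s)$.

Let $M=\lfloor\rho^{-2}/400\rfloor$. With budget $MTb/2$, a single-pass algorithm makes at most $MT$ visits. By Lemma C.2, its output has $\|\nabla f\|\ge\mu/(100R)=4\varepsilon$ with probability at least $3/4$. Finally,
$$\frac{MTb}{2}\ge c\,\frac{R^2}{\varepsilon^2}\cdot\frac{\Delta}{\varepsilon R}\cdot b=\frac{c\sqrt b\,\Delta}{\varepsilon^3}.\qquad∎$$

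## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming* 199, 2023.
- K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae* 115, 1994.
- A. Beatson, R. Adams. Efficient optimization of loops and limits with randomized telescoping sums. *ICML*, 2019.
- J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.
- E. Campbell. Random compiler for fast Hamiltonian simulation. *Physical Review Letters* 123, 2019.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming* 184, 2020.
- N. Dey et al. Don't be lazy: CompleteP enables compute-efficient deep transformers. arXiv:2505.01618, 2025.
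- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research* 56, 2008.
- M. Giles, L. Szpruch. Antithetic multilevel Monte Carlo estimation for multi-dimensional SDEs without Lévy area simulation. *Annals of Applied Probability* 24, 2014.
- K. Gruntkowska, Y. Maziane, Z. Qu, P. Richtárik. Drop-Muon: Update less, converge faster. arXiv:2510.02239, 2025.
- Y. Hu, X. Chen, N. He. On the bias-variance-cost tradeoff of stochastic optimization. *NeurIPS*, 2021.
- D. Huang, J. Niles-Weed, J. Tropp, R. Ward. Matrix concentration for products. *Foundations of Computational Mathematics* 22, 2022.
- G. Huang, Y. Sun, Z. Liu, D. Sedra, K. Weinberger. Deep networks with stochastic depth. *ECCV*, 2016.
- Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.
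- D. Oktay, N. McGreivy, J. Aduol, A. Beatson, R. Adams. Randomized automatic differentiation. *ICLR*, 2021.
- Y. Ouyang, D. White, E. Campbell. Compilation by stochastic Hamiltonian sparsification. *Quantum* 4, 2020.
- A. Paing, A. Jacot. Convex optimization is free when accuracy is expensive. arXiv:2609.35418, 2026.
- A. Panigrahi et al. Efficient stagewise pretraining via progressive subnetworks. arXiv:2402.05913, 2024.
- Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22, 1994.
- C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research* 63, 2015.
- R. Szlendak, E. Gasanov, P. Richtárik. Understanding progressive training through the framework of randomized coordinate descent. *AISTATS*, 2024.
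- C. Tallec, Y. Ollivier. Unbiasing truncated backpropagation through time. arXiv:1705.08209, 2017.
- G. Yang, D. Yu, C. Zhu, S. Hayou. Tensor Programs VI: Feature learning in infinite-depth neural networks. *ICLR*, 2024.
- J. Zhang, L. Xiao. Multi-level composite stochastic optimization via nested variance reduction. *SIAM Journal on Optimization* 31, 2021.
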